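# SHARP MESH-INDEPENDENT RATES AND LOWER BOUNDS FOR AN INEXACT ADMM FOR COMPLEMENTARITY PROBLEMS ON A SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact alternating direction method of multipliers of He, Lei, Shi and Vong for five-point obstacle problems on a square with a monotone Lipschitz nonlinearity. Start from a smooth extension of piecewise monotone boundary data, and use mesh-independent penalties that exceed an explicit threshold and are constant or grow linearly with slope at most one. Let $t_k$ be the sum of the first $k$ penalties. For every problem with a Lipschitz source whose multiplier has a jump, the averaged iterates have energy error of exact order $t_k^{-3/4}$, until $t_k$ reaches order $h^{-2}$. With growing penalties, accuracy $h$ therefore costs order $h^{-2/3}$ iterations. An example with a discontinuous source shows that no tuned constant penalty does better in the worst case. In contrast, from the zero vector, with boundary data positive at a corner and a mild nonlinearity, every constant penalty needs at least order $h^{-1}$ iterations to reach even a fixed accuracy.

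*2020 Mathematics Subject Classification.* 90C33, 65K15, 65F10.

*Key words and phrases.* Inexact alternating direction method, nonlinear complementarity problem, convergence rate, lower bound.

## 1. Introduction.

Complementarity problems arise in the discretization of free boundary problems, such as membrane contact and seepage. A model case on $D=(0,1)^2$ is

$$-\nabla^2v+\psi(v)+f\ge0,\qquad v\ge0,\qquad v\,[-\nabla^2v+\psi(v)+f]=0,\tag{1}$$

with $v=g\geq0$ on $\partial D$. The five-point scheme with mesh size $h=1/N$ gives

$$y^*:=Au^*+\phi(u^*)\ge0,\qquad u^*\ge0,\qquad (u^*)^Ty^*=0.\tag{2}$$

Here $A=H+V$, where $H$ and $V$ are the negative second difference matrices in the two directions. Also $\phi(u)=\psi(u)+f-\gamma$, where $\gamma\ge0$ carries the boundary values.

Zhang, Zhang and Ye [16] solved the linear case by an alternating direction method of multipliers (ADMM) in which the linear solve is replaced by one alternating direction implicit (ADI) sweep. He, Lei, Shi and Vong [7] extended the method to (2), and variants appear in [8]. Theorem 3.1 of [7] gives convergence, without a rate, if $0\le\psi'\le d<\lambda_{\min}(A)$ and the penalty $\rho$ makes $\rho(A-dI)-H^2-V^2$ positive definite. On the highest Fourier mode this condition forces $\rho>2h^{-2}$. The experiments in [7] use tuned penalties, and their iteration counts grow roughly like $h^{-1}$.

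General rates for ADMM are of two kinds. Linear rates [1, 4] deteriorate as $h\to0$. Sublinear estimates can be uniform in $h$. They correspond to an energy error $O(k^{-1/2})$ for a constant penalty [6], and $O(k^{-1})$ for a linearly growing one [14]. Frick and Grasmair [5] express rates of the augmented Lagrangian method through the sum of the penalties, under conditions weaker than the existence of a multiplier. Lower bounds such as those in [3] use specially constructed instances. For the obstacle problem itself, recent work treats the Bregman proximal point method [9] and the mesh dependence of active set methods [13]. For linear equations, the benefit of a smooth initial error in ADI goes back to Lynch and Rice [11].

In this paper we determine how far the convergence theorem of [7] can be sharpened uniformly in $h$. Under the assumptions of Section 2, including a start that matches the boundary data, the exponents $1/2$ and $1$ improve to $3/4$ and $3/2$ for averaged iterates. They cannot be improved further on *any* problem with a Lipschitz source whose multiplier has a jump. No smoothness of the free boundary is assumed, and $d<\lambda_{\min}(A)$ is not needed. We know of no earlier two-sided estimate of this kind for ADMM on (2).

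Section 2 describes the method, and Section 3 proves the two-sided estimate. Section 4 applies it to a test problem of [7], and gives lower bounds for tuned penalties and for the zero start.

## 2. The method.

We allow the penalty to vary. The method of [7] is the case $\rho_k=\beta\mu^2$, $y^k=\mu\lambda^k$.

**Algorithm 1: Inexact ADMM**

> Take $u^0=w^0\ge0$ and $y^0=0$. For $k=1,2,\dots$:
>
> 1. Set $b^k=y^{k-1}+\rho_kw^{k-1}-\phi(u^{k-1})$.
> 2. Solve $(H+\rho_kI)\tilde u=b^k-Vu^{k-1}$ and $(V+\rho_kI)u^k=b^k-H\tilde u$.
> 3. Set $w^k=(u^k-y^{k-1}/\rho_k)_+$ and $y^k=y^{k-1}+\rho_k(w^k-u^k)$.

Put $P=HV=VH$ and $\Delta u^k=u^k-u^{k-1}$, and likewise for other sequences. Eliminating $\tilde u$ gives

$$(A+\rho_kI+\rho_k^{-1}P)u^k=\rho_k^{-1}Pu^{k-1}+b^k.\tag{3}$$

Together with step 3, this yields

$$y^k=Au^k+\phi(u^{k-1})+\rho_k^{-1}P\Delta u^k+\rho_k\Delta w^k,\tag{4}$$

$$y^k\ge0,\qquad w^k\ge0,\qquad y_i^kw_i^k=0.\tag{5}$$

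Vectors are functions on the interior nodes, extended by zero unless stated otherwise. We write $(u,v)=h^2\sum u_iv_i$, $\|v\|^2=(v,v)$ and $\|v\|_B^2=(Bv,v)$. Thus $\|v\|_A^2=\sum_{\rm edges}(v_i-v_j)^2$ is the squared energy norm. We also put

$$\mathcal Au=Au-\gamma,\qquad |v|_*=\|v\|_\infty+h\sum_{\rm edges}|v_i-v_j|.$$

The vectors $\omega_{pp'}=2\sin(p\pi x_1)\sin(p'\pi x_2)$ form an orthonormal eigenbasis of $H$ and $V$. We have $H,V\succeq8I$, $A\succeq16I$ and $0\prec P\preceq A^2/4$. Let $\Pi_\sigma$ be the spectral projector of $A$ for $[0,\sigma]$.

Throughout we assume the following.

* **(A1)** $\psi\in C^1(\mathbb R)$, $0\le\psi'\le d$ and $\psi(0)=0$. (A constant can be moved into $f$.)
* **(A2)** $g$ is the trace of a nonnegative $G\in C^3(\overline D)$, and has finitely many intervals of monotonicity on each side.
* **(A3)** $|f|_*$ is bounded independently of $h$. This holds for Lipschitz $f$.

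The lower bound in Theorem 3.1 also needs a jump condition.

* **(J)** $f$ is Lipschitz on $\mathbb R^2$. There are an axis-parallel rectangle $R\subset\mathbb R^2$ and $\kappa>0$ such that $f\ge\kappa$ on $R$ and, for all small $h$, the mean of $y^*/f$ over the nodes of $R$ lies in $[\kappa,1-\kappa]$.

Away from the edge of the contact set, $y^*/f$ is the indicator of that set. So (J) says that the contact set covers part, but not all, of a rectangle on which $f>0$. The rectangle may extend outside $D$.

## 3. Convergence analysis.

In this section $u^0$ is the grid restriction of $G$, which may be zero when $g=0$. The penalties are

$$\rho_k=\rho+\theta(k-1),\qquad \rho\ge6d+12,\quad 0\le\theta\le1.\tag{6}$$

Constants $c,C,k_0$ may depend on the data and on $\rho,\theta$, but not on $h$ or $k$. Define

$$t_k=\sum_{j=1}^k\rho_j,\qquad \bar u^k=\frac1k\sum_{j=k+1}^{2k}u^j .$$

The ratio $t_k/k^2$ is nonincreasing. Moreover $2t_k\le t_{2k}\le4t_k$, $t_k\le k\rho_k$ and $\rho_{2k}^2\le Ct_k$.

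**Theorem 3.1.** *Assume (A1)–(A3), $u^0=G$ and (6).*

*(a) If $t_k\le h^{-2}$, then*

$$\|y^k-y^*\|\le Ct_k^{-1/4},\qquad \|\bar u^k-u^*\|_A\le\Big(\frac1k\sum_{j=k+1}^{2k}\|u^j-u^*\|_A^2\Big)^{1/2}\le Ct_k^{-3/4}.$$

*(b) If (J) holds, $k\ge k_0$ and $t_k\le ch^{-2}$, then*

$$\|y^k-y^*\|\ge ct_k^{-1/4},\qquad \|\bar u^k-u^*\|_A\ge ct_k^{-3/4}.$$

*(c) If (J) holds, $k\ge k_0$ and $t_k\log^4k\le ch^{-2}$, then $\|u^k-u^*\|_A\ge ct_k^{-3/4}\log^{-3}k$.*

*Consequently, under (J), the first index from which $\|\bar u^k-u^*\|_A$ stays below $h$ has exact order $h^{-4/3}$ if $\theta=0$, and $h^{-2/3}$ if $\theta>0$.*

The proof shows that $y^k$ is smooth on the scale $t_k^{-1/2}$, whereas $y^*$ has a jump. This smoothness gives both the upper and the lower bound. We begin with three lemmas that do not involve the iteration.

**Lemma 3.2.** *Let $\sigma\ge1$. If $|v|_*\le1$, then*

$$\|(I-\Pi_\sigma)v\|\le C\sigma^{-1/4},\qquad \|\Pi_\sigma v\|_A\le C\sigma^{1/4}.\tag{7}$$

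*If $v$ is the restriction of a function whose supremum norm and Lipschitz constant are at most $1$, then*

$$\|v\|_{B_\sigma}\le C\sigma^{-1/2},\qquad B_\sigma:=P(H+\sigma I)^{-1}(V+\sigma I)^{-1}.\tag{8}$$

**Proof.** Let $z=(H+\sigma I)^{-1}v$. The maximum principle gives $\|z\|_\infty\le1/\sigma$ and $\|Hz\|_\infty\le2$. Compare a horizontal difference quotient of $z$ with the mean of $m=\lceil\sigma^{-1/2}/h\rceil$ consecutive ones. Its modulus is at most $2/(\sigma mh)+2(m-1)h\le4\sigma^{-1/2}$. Summation by parts gives

$$(v,H(H+\sigma I)^{-1}v)\le4\sigma^{-1/2},\tag{9}$$

and the same holds for $V$. Since $I-\Pi_\sigma\preceq2H(H+\sigma I)^{-1}+2V(V+\sigma I)^{-1}$, the first bound in (7) follows. The second follows by summing over dyadic spectral intervals.

For (8), let $L_i$ be linear interpolation between $x_i=0$ and $x_i=1$, and write

$$v=(I-L_1)v+L_1(I-L_2)v+L_1L_2v.$$

The first term has bounded $H$-norm and the second has bounded $V$-norm. For these we use $B_\sigma\preceq H/\sigma$ and $B_\sigma\preceq V/\sigma$. The third is a sum of four products of linear functions of one variable. On each product the quadratic form of $B_\sigma$ factorizes, and the one-dimensional version of (9) bounds each factor by $C\sigma^{-1/2}$. ∎

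The next lemma is a discrete form, up to the boundary, of the Lewy–Stampacchia bound [10] and of the bounded variation estimate of Brezis and Kinderlehrer [2].

**Lemma 3.3.** *We have $0\le y^*\le f_+$ and $|u^*-G|\le C\operatorname{dist}(\cdot,\partial D)$. Moreover,*

$$\|u^*-G\|_A+|y^*|_*+|\mathcal Au^*|_*+|\mathcal AG|_*\le C,\qquad (y^*,f-y^*)=-(y^*,\mathcal Au^*)\le Ch.$$

**Proof.** If $y_i^*>0$, then $u_i^*=0$ and $y_i^*-f_i=(\mathcal Au^*)_i\le0$. Hence $y^*\le f_+$. It follows that $(A+\Lambda)(u^*-G)$ is bounded for a diagonal matrix $\Lambda\succeq0$. Comparison with multiples of $x_i(1-x_i)$ gives the pointwise bound. Thus $\|\mathcal Au^*\|_\infty$, $\|u^*-G\|_A$ and $|\psi(u^*)|_*$ are bounded. So is $|\mathcal AG|_*$, because $G\in C^3$.

Now use double indices, extend $u^*$ by $g$, and set $p_{ij}=u^*_{i+1,j}-u^*_{ij}$. By complementarity we can choose $s_{ij}\in[-1,1]$ with

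$$s_{ij}p_{ij}=|p_{ij}|,\qquad s_{ij}(y^*_{i+1,j}-y^*_{ij})=-|y^*_{i+1,j}-y^*_{ij}|.$$

By (A2), the rows $j=0,N$ of $s$ can be chosen with bounded variation in $i$. Summation by parts gives

$$h\sum|y^*_{i+1,j}-y^*_{ij}|=h\sum_{i,j=1}^{N-1}(s_{ij}-s_{i-1,j})\big(f+\psi(u^*)+\mathcal Au^*\big)_{ij}.$$

The terms $f+\psi(u^*)$ contribute at most $|f+\psi(u^*)|_*$. The horizontal part of $\mathcal Au^*$ is $-(p_{ij}-p_{i-1,j})/h^2$. It contributes at most $0$, because the sign relation is monotone. After a summation by parts in $i$, the vertical part contributes

$$h^{-1}\sum_{i=0}^{N-1}\sum_{j=1}^{N-1}s_{ij}(p_{i,j+1}-2p_{ij}+p_{i,j-1})+O(1),$$

where $O(1)$ comes from second differences of $g$.

Sum by parts in $j$ and use monotonicity again. What remains is $-h^{-1}\sum_is_{i0}(p_{i1}-p_{i0})$ and its analogue at $j=N$. This term equals $-\sum_is_{i0}(n_{i+1}-n_i)$, where $n_i=(u^*_{i1}-u^*_{i0})/h$ is bounded. It is $O(1)$ because $s_{i0}$ has bounded variation. Vertical edges are treated in the same way. Hence $|y^*|_*\le C$, and then $|\mathcal Au^*|_*\le C$.

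Finally, $y_i^*(\mathcal Au^*)_i\ne0$ requires a neighbour $j$ with $u_j^*>0$, and then $y_i^*=|y_i^*-y_j^*|$. So $-(y^*,\mathcal Au^*)\le Ch|y^*|_*$. ∎

**Lemma 3.4.** *Assume (J). There is a constant $L>1$ such that $Q_\sigma=\Pi_{L\sigma}-\Pi_\sigma$ satisfies $\|Q_\sigma y^*\|\ge c\sigma^{-1/4}$ for $1\le\sigma\le ch^{-2}$.*

**Proof.** We use the device of Modica and Mortola [12]. On the nodes of $R$, let $\chi=y^*/f$, and let $\zeta$ be $(\Pi_\sigma y^*)/f$ truncated to $[0,1]$. Put $\varepsilon=\|(I-\Pi_\sigma)y^*\|+h^{1/2}$. All remaining sums and norms are over $R$.

Lemma 3.3 gives $0\le\chi\le1$ and $h^2\sum\chi(1-\chi)\le Ch$. With (7), we obtain

$$\|\zeta-\chi\|+\|\zeta(1-\zeta)\|\le C\varepsilon,\qquad \sum_{\rm edges}(\zeta_i-\zeta_j)^2\le C\sigma^{1/2}.$$

Let $\Phi=3\zeta^2-2\zeta^3$. Then $|\Phi-\zeta|\le\zeta(1-\zeta)$ and

$$|\Phi_i-\Phi_j|\le6|\zeta_i-\zeta_j|\big(\zeta_i(1-\zeta_i)+|\zeta_i-\zeta_j|\big).$$

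Let $m\in[0,1]$ be the mean of $\Phi$. The discrete $L^1$ Poincaré inequality on $R$ gives

$$h^2\sum|\chi-m|\le C\varepsilon+Ch\sum_{\rm edges}|\Phi_i-\Phi_j|\le C\sigma^{1/4}\varepsilon+Ch\sigma^{1/2}.$$

The mean of $|\chi-m|$ is at least the variance of $\chi$, which is at least $\kappa(1-\kappa)-Ch$. If $\sigma h^2$ is small, it follows that $\varepsilon-h^{1/2}\ge c\sigma^{-1/4}$. By (7), the part of $y^*$ above $L\sigma$ accounts for less than half of this when $L$ is large. ∎

We turn to the iteration. Put $r^k=u^k-w^{k-1}$ and $r^0=0$. Then $\rho_kr^k=\rho_k\Delta w^k-\Delta y^k$, and $(\Delta w^k,\Delta y^k)\le0$ by (5). Therefore

$$\|w^k-u^k\|\le\|r^k\|.\tag{10}$$

For fixed vectors $\hat u,\hat y$, let $U^k=u^k-\hat u$, $W^k=w^k-\hat u$ and $Y^k=y^k-\hat y$. Let $B=I$ or $B=A$. Subtract $\hat y$ from (4) and multiply by $2\rho_kBU^k$. Use $U^k=W^k-\Delta y^k/\rho_k$ in the terms containing $Y^k$ and $\Delta w^k$. After dropping $\|\Delta u^k\|_{BP}^2$, we get

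$$\begin{aligned}&\Delta\big(\|Y^k\|_B^2+\|U^k\|_{BP}^2\big)+\rho_k^2\big(\Delta\|W^k\|_B^2+\|r^k\|_B^2\big)\\&\qquad\le2\rho_k\big[(Y^k,BW^k)-(Au^k+\phi(u^{k-1})-\hat y,\,BU^k)\big].\end{aligned}\tag{11}$$

This holds for all positive penalties and all starts.

Denote $e^k=u^k-u^*$, $e_w^k=w^k-u^*$, $e_y^k=y^k-y^*$ and $q^k=\psi(u^{k-1})-\psi(u^*)$. Define

$$\begin{aligned}\Gamma_k&=-(e_y^k,e_w^k)=(y^k,u^*)+(y^*,w^k)\ge0,\\E_k&=\|e_y^k\|^2+\|e^k\|_P^2+\rho_{k+1}^2\|e_w^k\|^2+d\rho_{k+1}\|r^k\|^2,\\\delta_k&=\rho_k\|e^k\|_A^2+\tfrac12\rho_k^2\|r^k\|^2+2\rho_k\Gamma_k.\end{aligned}$$

Lemma 3.3 gives $E_0\le C$. By (10), for $k\ge1$,

$$\|e_w^k\|^2\le\tfrac18\|e^k\|_A^2+2\|r^k\|^2\le\delta_k/\rho_k.\tag{12}$$

**Lemma 3.5.** *For $k\ge1$ we have $E_k+\delta_k\le E_{k-1}$.*

**Proof.** By (A1), $\|q^k\|^2\le d\,(q^k,e^{k-1})$. With (10), this gives

$$-2(q^k,e^k)\le\tfrac d2\|\Delta u^k\|^2\le d\big(\|r^k\|^2+\|r^{k-1}\|^2\big).$$

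Apply (11) with $B=I$ and $(\hat u,\hat y)=(u^*,y^*)$. Since $\rho_{k+1}^2-\rho_k^2\le3\rho_k$, we obtain

$$E_k-E_{k-1}\le-2\rho_k\|e^k\|_A^2-\rho_k^2\|r^k\|^2-2\rho_k\Gamma_k+3d\rho_k\|r^k\|^2+3\rho_k\|e_w^k\|^2.$$

Now use (12) and $3d+6\le\rho_k/2$. ∎

In particular $\|e^k\|_A\le C$ for all $k$, and

$$\frac1k\sum_{j=k+1}^{2k}\|e^j\|_A^2\le E_k/t_k.\tag{13}$$

The standard rates correspond to $E_k\le E_0$. We must show that $E_k$ itself decays. Summing (4) gives

$$Z^{m,k}:=\sum_{j=m+1}^k\rho_je_y^j=A\sum_{j=m+1}^k\rho_je^j+P(e^k-e^m)+\Theta^{m,k},\tag{14}$$

where

$$\Theta^{m,k}=\rho_{k+1}^2e_w^k-\rho_{m+1}^2e_w^m+\sum_{j=m+1}^k\big[\rho_jq^j-(\rho_{j+1}^2-\rho_j^2)e_w^j\big].$$

The next lemma is the smoothness estimate. Its hypothesis contains $M^2$, but its conclusion contains only $M$.

**Lemma 3.6.** *Let $t_k\le h^{-2}$ and $M\ge1$. If $E_j\le M^2t_j^{-1/2}$ for $1\le j\le k$, then*

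$$F_k:=\|y^k\|_A^2+\|u^k-u^0\|_{AP}^2\le CMt_k^{1/2},$$

*with $C$ independent of $M$.*

**Proof.** Write $t=t_k$ and $\Pi=\Pi_t$. For $m<k$, Lemma 3.5 gives $\sum_{m<j\le2m}(\rho_j\delta_j)^{1/2}\le(t_{2m}E_m)^{1/2}\le2Mt_m^{1/4}$. Summing over dyadic $m$ and using (12), we find

$$\sum_{j=1}^k\rho_j\big(\|e^j\|_A+\|e_w^j\|+\|q^j\|\big)+\rho_{k+1}^2\|e_w^k\|\le CMt^{1/4}.\tag{15}$$

Hence $\|\Theta^{0,k}\|\le CMt^{1/4}$. Also $\|Z^{0,k}\|\le M\sum\rho_jt_j^{-1/4}\le CMt^{3/4}$.

Put $a^0=\mathcal Au^0$, $a^*=\mathcal Au^*$ and $b=y^*+a^*-a^0$. Apply (11) at step $j$ with $B=A$, $\hat u=u^0$ and $\hat y=0$. The off-diagonal entries of $A$ are nonpositive and $\gamma\ge0$, so (5) gives $(y^j,\mathcal Aw^j)\le0$. The bracket in (11) is therefore at most

$$\begin{aligned}&-(y^j,a^0)-(y^*+Ae^j+q^j,\;Ae^j+a^*-a^0)\\&\quad=-(y^*,a^*)-(e_y^j,a^0)-\|Ae^j\|^2-(Ae^j,b)-(q^j,Ae^j+a^*-a^0).\end{aligned}$$

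Here $-(y^*,a^*)\le Ch\le Ct^{-1/2}$. Splitting $b$ with $\Pi$ and using (7), we have

$$|(Ae^j,b)|\le\tfrac12\|Ae^j\|^2+Ct^{-1/2}+Ct^{1/4}\|e^j\|_A.$$

Since $\|q^j\|\le C$, the term containing $q^j$ is at most $\frac12\|Ae^j\|^2+C\|q^j\|$. Summation over $j$ and (15) yield

$$F_k+\sum_{j=1}^k\rho_j^2\big(\Delta\|W^j\|_A^2+\|r^j\|_A^2\big)\le CMt^{1/2}+2|(Z^{0,k},a^0)|.\tag{16}$$

To bound the sum on the left, set $X_j=\|e_w^j\|_A^2-2(e_w^j,Ae^0)$. Then $\Delta\|W^j\|_A^2=\Delta X_j$ and $X_0\le0$, so

$$\sum_{j=1}^k\rho_j^2\Delta X_j\ge-C\rho_k^2\|e_w^k\|-\sum_{j=1}^{k-1}(\rho_{j+1}^2-\rho_j^2)X_j.$$

Since $e_w^j=e^{j+1}-r^{j+1}$, we have $X_j\le2\|e^{j+1}\|_A^2+2\|r^{j+1}\|_A^2+C\|e_w^j\|$. The terms with $r^{j+1}$ are absorbed because $6\rho_j\le\rho_{j+1}^2$. By Lemma 3.5 and (15), the sum on the left of (16) is at least $-CMt^{1/4}$.

Finally, split $a^0$ with $\Pi$, and use (14) against $\Pi a^0$. Since $PA^{-1}\preceq A$,

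$$|(Z^{0,k},a^0)|\le\|Z^{0,k}\|\,\|(I-\Pi)a^0\|+\Big(\sum\rho_j\|e^j\|_A+F_k^{1/2}\Big)\|\Pi a^0\|_A+C\|\Theta^{0,k}\|.$$

Thus $F_k\le CMt^{1/2}+Ct^{1/4}F_k^{1/2}$, which proves the lemma. ∎

**Proof of Theorem 3.1(a).** Let $M^2$ be the maximum of $t_j^{1/2}E_j$ over the indices $j\geq1$ with $t_j\le h^{-2}$, and let it be attained at $k$. By (13), it suffices to bound $M$. If $k$ is bounded, then so is $M$. We show that $k$ and $M$ cannot both be large.

Take $\varepsilon>0$ and put

$$m=k-\lceil\varepsilon k\rceil,\quad\tau=t_k-t_m,\quad E=E_k,\quad\delta=\sum_{j=m}^k\delta_j,\quad\bar\rho=\rho_{k+1}.$$

Below, $o(1)$ denotes a quantity that becomes arbitrarily small, uniformly in $h$, when first $\varepsilon$ is taken small and then $k$ and $M$ are taken large. Unmarked sums run over $m<j\le k$.

By maximality, $E_{m-1}\le(t_k/t_{m-1})^{1/2}E\le kE/(m-1)$. Also $\bar\rho\le\rho+k$ and $\tau\ge(1-o(1))\varepsilon k\bar\rho$. Therefore

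$$E_m\le(1+o(1))E,\qquad\delta\le(1+o(1))\varepsilon E,\qquad\bar\rho^2\delta\le(1+o(1))\tau E,\qquad\bar\rho=o(1)\tau.\tag{17}$$

Let $\sigma=\varepsilon\tau\ge\varepsilon^2t_k$ and $\Pi=\Pi_\sigma$. Apply Lemma 3.6, and apply (7) to $y^*$ and $Ae^0$. For $j\le k$ we obtain

$$\|(I-\Pi)e_y^j\|^2+\|(I-\Pi)e^j\|_P^2\le2F_j/\sigma+C\sigma^{-1/2}\le C\varepsilon^{-2}E/M=o(1)E.\tag{18}$$

We now estimate the terms on the right of $\tau E\le\sum\rho_jE_j$. By (18),

$$\sum\rho_j\|e^j\|_P^2\le\sigma\delta+o(1)\tau E=o(1)\tau E.\tag{19}$$

By (12) and (17),

$$\sum\rho_j\big(\rho_{j+1}^2\|e_w^j\|^2+d\rho_{j+1}\|r^j\|^2\big)\le\tfrac18\bar\rho^2\delta+C\bar\rho\delta\le\big(\tfrac18+o(1)\big)\tau E.\tag{20}$$

For the multiplier, sum by parts and use $\Delta y^j=\rho_j(e_w^j-e^j)$:

$$\sum\rho_j\|e_y^j\|^2=(e_y^k,Z^{m,k})+\sum\rho_j(e^j,Z^{m,j-1})-\sum_{m<i<j\le k}\rho_i\rho_j(e_w^j,e_y^i).\tag{21}$$

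For $m\le j\le k$, the Cauchy–Schwarz inequality gives $\|\Theta^{m,j}\|\le2\bar\rho E_m^{1/2}+C(\tau\delta)^{1/2}$. Use (18) for $(I-\Pi)Z^{m,k}$ and (14) for $\Pi Z^{m,k}$. Then

$$\|Z^{m,k}\|\le o(1)\tau E^{1/2}+(\sigma\tau\delta)^{1/2}+\sigma E_m^{1/2}+\|\Theta^{m,k}\|=o(1)\tau E^{1/2}.$$

So the first term on the right of (21) is $o(1)\tau E$.

Next, $\sum\rho_j\|e^j\|_A\le(\tau\delta)^{1/2}$ and $\|e^j\|\le\frac14\|e^j\|_A$. By (14), (17) and (19), the second term is at most

$$\tau\delta+2E_m^{1/2}\sum\rho_j\|e^j\|_P+\tfrac14(\tau\delta)^{1/2}\big(2\bar\rho E_m^{1/2}+C(\tau\delta)^{1/2}\big)\le\big(\tfrac12+o(1)\big)\tau E.$$

For the third term we compare different steps, in the spirit of the multipliers of Zames and Falb [15]. Since $(w^j,y^i)\ge0$, we have $-(e_w^j,e_y^i)\le(w^j,y^*)+(u^*,y^i)$. This term is thus at most $\tau\sum\rho_j\Gamma_j\le\tau\delta=o(1)\tau E$.

Adding (19)–(21) gives $\tau E\le(\frac58+o(1))\tau E$, a contradiction. Hence $M\le C$. ∎

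**Proof of Theorem 3.1(b) and (c).** Part (a) and Lemma 3.6 give $\|y^j\|_A\le Ct_j^{1/4}$ whenever $t_j\le h^{-2}$. Put $t=t_k$, $\sigma=Kt$ and $Q=Q_\sigma$, with $K$ a large constant. Then

$$\|Qy^k\|\le C\sigma^{-1/2}t^{1/4}=CK^{-1/4}\sigma^{-1/4}.$$

Lemma 3.4 now gives the lower bound for the multiplier.

For the primal error, put

$$z^j=Ae^j+y^*,\qquad S_j=\rho_jI+\rho_j^{-1}P,\qquad T_j=S_j(A+S_j)^{-1}.$$

Equation (3) becomes

$$z^j=T_jz^{j-1}+(I-T_j)\xi^j,\qquad\xi^j=y^{j-1}+\rho_j(w^{j-1}-u^{j-1})-q^j.\tag{22}$$

The middle term of $\xi^j$ is $(\rho_j/\rho_{j-1})\Delta y^{j-1}$, or zero if $j=1$. When extended by $g$, both $u^{j-1}$ and $u^*$ have bounded Dirichlet sums, so $\|q^j\|_A\le C$. Thus $\|\xi^j\|_A\le Ct^{1/4}$, and

$$\|Q\xi^j\|\le C\sigma^{-1/2}t^{1/4}\qquad(j\le2k).\tag{23}$$

Solving (22) gives

$$z^i=T_i\cdots T_1z^0+\sum_{j\le i}J_{ij}\xi^j,\qquad J_{ij}=T_i\cdots T_{j+1}(I-T_j).$$

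Fix an eigenvector $\omega_{pp'}$ in the range of $Q$, and identify matrices with their eigenvalues on it. Let $\nu=PA^{-1}$, so that $4\le\nu\le\min(H,V)$. For large $K$ we have $\rho_j^2\le\sigma\le A$ for all $j\le2k$. Hence $T_j=(1+\alpha_j)^{-1}$, where

$$\rho_j/(2\nu)\le\alpha_j=A/S_j\le\rho_j/\nu.$$

With $\vartheta_j=(1+\alpha_j/2)^{-1}$, it follows that $0\le J_{ij}\le2\vartheta_j^{\,i-j}(1-\vartheta_j)$. Therefore

$$\sum_{i=j}^{2k}J_{ij}\le2,\qquad J_{ij}\le\frac2{i-j+1}.\tag{24}$$

For $k\le i\le2k$ we also have $T_i\cdots T_1\le2\nu/(\nu+t)\le2B_t^{1/2}$.

Now $z^0=[\mathcal AG+f+\psi(G)]-q^1$, and the bracket is the restriction of a function with bounded Lipschitz norm. By (8) and $\|q^1\|_A\le C$, we get $\|QT_i\cdots T_1z^0\|\le Ct^{-1/2}$. Average over $k<i\le2k$ and use (23) and (24):

$$\|Q\big(A(\bar u^k-u^*)+y^*\big)\|\le Ct^{-1/2}+CK^{-1/4}\sigma^{-1/4}.$$

Choose $K$ large, then $k_0$ large, and take $c$ small enough for Lemma 3.4 to apply. The right side is then at most $\frac12\|Qy^*\|$. Consequently

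$$\|\bar u^k-u^*\|_A\ge(L\sigma)^{-1/2}\|QA(\bar u^k-u^*)\|\ge c\sigma^{-3/4}.$$

This proves (b). For the single iterate $z^k$, the second bound in (24) costs a factor $\log k$. The same argument with $\sigma=Kt\log^4k$ proves (c).

The iteration counts follow from (a) and (b), because the right side of (13) is nonincreasing for all $k$. ∎

## 4. Examples.

The first example verifies (J). The other two examine tuned penalties and the zero start, both of which are used in the experiments of [7].

**Example 1.** In our normalization, the first test problem of [7] is

$$\psi(u)=\log\frac{1+e^u}{2},\qquad f=\log2-8(x_2-\tfrac12),\qquad G=(1-x_1)x_2(1-x_2).$$

Assumptions (A1)–(A3) hold with $d=1$. The grid function $v=(1-x_2)\sin\pi x_1$ satisfies $0\le v\le1$ and $Av\ge0$. Hence

$$(y^*,v)\ge(f,v)-(\gamma,v)\longrightarrow\frac2\pi\Big(\frac{\log2}2+\frac23\Big)-\frac\pi{12}>\frac13\qquad(h\to0).$$

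Since $y^*\le f_+$, the nodes where $f\ge1/6$ contribute at least $1/6$ to $h^2\sum y_i^*$ for small $h$. Let $R$ be the part of $[-1,1]\times[0,1]$ where $f\ge1/6$. Half of $R$ lies outside $D$, so (J) holds.

Starting from $G$, the energy error of $\bar u^k$ therefore has exact order $k^{-3/4}$ for $\rho_k=18$, and $k^{-3/2}$ for $\rho_k=17+k$, in the range of Theorem 3.1.

The remaining examples use the inequality

$$|v_{ij}|\le h\sqrt{ij}\,\|v\|_P.\tag{25}$$

It holds because $h^2\|v\|_P^2$ is the sum of the squared mixed differences of $v$ over all cells, and $v_{ij}$ is the sum of $ij$ of these differences.

**Example 2.** Let $\psi=0$, $G=1$ and $f=\operatorname{sgn}(x_1-x_2)$. These data satisfy (A1)–(A3). They show that mesh-dependent tuning cannot improve the exponent $3/2$ over this class.

**Proposition 4.1.** *For these data and $u^0=G$, there is $c>0$ with the following property. If $1\le k\le c/h$ and the positive penalties satisfy $|\rho_{j+1}-\rho_j|\le1$, then every convex combination $u$ of $u^0,\dots,u^k$ has $\|u-u^*\|_A\ge ck^{-3/2}$. The penalties may depend on $h$ and $k$.*

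**Proof.** By (25), $\|T_j\cdots T_1A^{-1}f\|_\infty\le\frac12\|f\|\le\frac12$ for all $j\ge0$. So $u^*=1-A^{-1}f>0$. By induction, $y^j=0$, $w^j=u^j$ and $e^j=T_j\cdots T_1A^{-1}f$.

Let $p$ be odd with $p+1\le N/2$, and put $\alpha=p\pi h$, $\alpha'=(p+1)\pi h$. Summing the sines gives

$$(f,\omega_{p,p+1})=h^2\cot\frac{\alpha'}2\Big(2\cot\frac\alpha2-\cot\frac{\alpha+\alpha'}2+\cot\frac{\pi h}2\Big)\ge\frac cp.$$

On $\omega_{p,p+1}$ we have $A\le Cp^2$ and $0\le1-T_j\le C\min(p^2/\rho_j,\ \rho_j/p^2)$.

Let $K$ be a large constant. If $\rho_1\ge Kk$, then $T_j\cdots T_1\ge\frac12$ on $\omega_{12}$ for all $j\le k$, so $\|u-u^*\|_A\ge c$. Otherwise $t_k\le(K+1)k^2$. Then $T_j\cdots T_1\ge\frac12$ on $\omega_{p,p+1}$ for $p\ge K'k$, with $K'$ another constant. Summing over the odd $p\in[K'k,2K'k]$ gives $\|u-u^*\|_A^2\ge c\sum p^{-4}\ge ck^{-3}$. ∎

The estimate on $\omega_{12}$ also shows that the penalties admitted by Theorem 3.1 of [7] need at least order $h^{-2}$ iterations on this problem.

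**Example 3.** Suppose that $g$ is positive at a corner, as is typical of dam problems. From the zero start there is then no mesh-independent rate at all.

**Proposition 4.2.** *Assume (A1)–(A3), $d<2\pi^2$ and $g(0,0)>0$. Let $u^0=w^0=y^0=0$. There is $c>0$ such that, for all small $h$ and every constant penalty $\rho>0$, every convex combination $u$ of the iterates $u^k$ with $k\le c/h$ satisfies $\|u-u^*\|_A\ge c$.*

**Proof.** Constants here are independent of $\rho$. By Lemma 3.3, there is $\varepsilon>0$ with $\|u^*\|\ge7\varepsilon$ for small $h$. Multiply $G$ by a fixed smooth nonnegative cutoff equal to $1$ on $\partial D$, so that the resulting grid function $\hat u\ge0$ has $\|\hat u\|\le\varepsilon$. Then $\mathcal A\hat u$ is bounded. The mixed differences of the zero extension of $\hat u$ are $O(1)$ in the four corner cells, $O(h)$ along the sides and $O(h^2)$ elsewhere. Hence $\|\hat u\|_P^2\le Ch^{-2}$.

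Apply (11) with $B=I$ and $\hat y=0$. We have $(y^k,W^k)\le0$ and $\lambda_{\min}(A)\to2\pi^2>d$. By Young's inequality, the right side of (11) is at most $\rho\,(C-d\,\Delta\|U^k\|^2)$. For $k\le1/h$, summation gives

$$\|y^k\|^2+\|U^k\|_P^2+\rho^2\|W^k\|^2\le\rho^2\varepsilon^2+C(h^{-2}+\rho h^{-1}).\tag{26}$$

First let $\rho\ge K/h$, with $K$ so large that the right side is at most $2\rho^2\varepsilon^2$. Since $u^k=\hat u+W^k-\Delta y^k/\rho$, we get $\|u^k\|\le6\varepsilon$. Thus $\|u-u^*\|_A\ge4\varepsilon$.

Now let $\rho\le K/h$, so that the right side of (26) is $O(h^{-2})$. By (25), $u_{ij}^k$ is bounded for $i,j\le2$. Also $|y_{11}^k|+\rho|\Delta w_{11}^k|\le Ch^{-2}$. Define

$$\ell(v)=h^4(Pv)_{11}=4v_{11}-2v_{12}-2v_{21}+v_{22}.$$

Equation (4) at the node $(1,1)$ gives $|\ell(\Delta u^k)|\le C\rho h^2$, so $|\ell(u^k)|\le Ckh$. On the other hand, $\ell(u^*)=g(0,0)+O(h)$ by Lemma 3.3. Since $|\ell(v)|\le C\|v\|_A$, the claim follows. ∎

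This loss is caused by the ADI sweep. If step 2 is replaced by the exact solve $(A+\rho I)u^k=b^k$, then Lemma 3.5 holds with $P=0$, and $E_0$ is bounded for the zero start. For a fixed $\rho\ge6d+12$, (13) then gives any fixed accuracy in a number of iterations independent of $h$.

Some questions remain open. The upper bound for the primal error is proved for averages, not for each iterate. The lower bound on each problem is proved for mesh-independent $\rho$ and $\theta$. For mesh-dependent penalties and the start $G$, we have only the worst-case bound of Proposition 4.1, whose source is discontinuous and whose constraint is inactive. Rapidly varying penalties are not covered.
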